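# The price of static gains for pole placement in LMI regions from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input and state samples of an unknown linear system are corrupted by a disturbance of bounded energy, and a controller must put the closed-loop eigenvalues in an LMI region for every model that explains them. We rate a controller by how far the ellipsoid of these models, with complex matrices included, can be inflated before the specification fails. For a disk or a halfplane, static gains are known to be as good as linear time-invariant controllers of any order. We determine what remains of this fact for every other LMI region. Static gains lose at most a factor independent of the data and of the system dimensions if and only if the region is bounded or contains a cone. They are always lossless only for disks and halfplanes. For a damping cone of semiaperture $\theta$, the factor lies between $1/\sin\theta$ and $(\pi-\theta)/\theta$. Consequently, for bounded regions and cones, and for nondegenerate ellipsoids, a positivity test on the data decides up to a dimension-free factor whether a static gain exists. For cones a single LMI suffices. No common Lyapunov matrix is assumed. The gain comes from a fixed-point theorem, and we do not give an efficient algorithm to compute it.

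## I. Introduction

Requirements on settling time and damping are commonly expressed by confining the closed-loop eigenvalues to an LMI region [5]. When the plant is known only through noisy data, one controller has to do so for a whole ellipsoid of models. Bisoffi, De Persis and Tesi [4] posed this problem for a static gain $u=Kx$ and approached it through a Lyapunov matrix common to all models. They obtained sufficient conditions for generic regions, and conditions that are also necessary, within that approach, for special regions such as disks and halfplanes. Related conditions appear in [6], [17], and for stabilization in [19].

For a generic region, the failure of a sufficient condition says nothing about the data. A suitable gain may still exist, a controller with memory may be needed, or no controller may work. Telling these cases apart is delicate. The set of robust gains can have holes [15], and for general sets of plants static linear feedback is not enough [18].

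For a disk or a halfplane and complex norm-bounded uncertainty, the question is settled by the theorem of Khargonekar, Petersen and Rotea [13]: memory does not improve $\mathcal H_\infty$ state feedback. That theorem rests on the bounded real lemma, hence on the boundary being a circle or a line. We know of no published counterpart, even approximate, for any other region.

Our contribution is such a counterpart. Let $\Gamma(\mathcal S)$ be the worst-case ratio, over all dimensions and all data, between the complex uncertainty tolerated by dynamic controllers and that tolerated by static gains. We prove that
$$
\begin{aligned}
\Gamma(\mathcal S)<\infty&\iff \mathcal S\text{ is bounded or contains a cone},\\
\Gamma(\mathcal S)=1&\iff \mathcal S\text{ is a disk or a halfplane},
\end{aligned}
$$
with explicit constants for the usual damping regions. Corners are allowed. The dynamic problem is convex, so the nonconvex static problem is decided by a convex one up to the factor $\Gamma(\mathcal S)$. Two limits should be kept in mind. The gains are real and serve all real consistent models, but the converse statements concern the complex ellipsoid. Also, the proof establishes existence of the gain without a polynomial-time construction.

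The proof draws on several known ideas. The Faber transform preserves rationality [2] and turns conformal maps into nearly extremal rational functions [10]. The double-layer operator of a convex curve has contraction properties, used in [9], [16]. Lossless solutions of interpolation problems come from indefinite factorizations [3], and topological arguments yield interpolants of bounded degree in the disk [11]. The new step is to close an artificial feedback loop around a lossless design, and to choose that loop by a fixed-point argument so that the design continues analytically across the boundary. The result is rational, and a winding number shows that the controller has no states.

***Structure:*** Section II collects known facts and Section III states the problem. Section IV bounds the loss of static gains from above, and Section V from below. Section VI derives tests on the data. Section VII compares the common regions.

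***Notation:*** $M^*$ is the conjugate transpose, $\operatorname{He}M:=M+M^*$, and $\|\cdot\|$, $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms. We set $\|\Phi\|_\Omega:=\sup_{z\in\Omega}\|\Phi(z)\|$ and $\langle z,z'\rangle:=\operatorname{Re}(z\bar z')$. A function is *real* if $f(\bar z)=\overline{f(z)}$. The degree of a rational matrix is its McMillan degree. For a continuous invertible matrix function $M$ on a Jordan curve, $\operatorname{wind}M$ is the counterclockwise winding number of $\det M$.

## II. Review on LMI regions and auxiliary facts

**Definition 1** [5]. An LMI region is a set $\mathcal S=\{z\in\mathbb C:\alpha+z\beta+\bar z\beta^\top\prec0\}$, with real matrices $\alpha=\alpha^\top$ and $\beta$. A matrix is $\mathcal S$-stable if its spectrum lies in $\mathcal S$.

We exclude $\emptyset$ and $\mathbb C$. LMI regions are open, convex and symmetric about the real axis, and finite intersections of them are again LMI regions. We write $\Omega:=(\mathbb C\cup\{\infty\})\setminus\mathcal S$.

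If $\mathcal S$ is bounded, $r$ is its inradius and $\mathsf d$ its diameter. Moreover, $\chi(z)=\operatorname{cap}(\mathcal S)/z+O(z^{-2})$ is the conformal map of the interior of $\Omega$ onto the unit disk, where $\operatorname{cap}$ is the logarithmic capacity.

If $\mathcal S$ is unbounded, $\theta(\mathcal S)\in[0,\pi/2]$ is the semiaperture of its recession cone, taken as $0$ when that cone has empty interior. Thus $\mathcal S$ contains a cone exactly when $\theta(\mathcal S)>0$.

**Example 1.** For $\theta\in(0,\pi/2)$, the cone $\mathcal S_\theta:=\{z\ne0:|\arg(-z)|<\theta\}$ imposes a damping ratio above $\cos\theta$. The region $\mathcal S(\ell,\rho,\theta):=\mathcal S_\theta\cap\{\operatorname{Re}z<-\ell\}\cap\{|z|<\rho\}$, used in [4], also bounds decay rate and natural frequency.

We call a set a *smooth region* if it is bounded, open, convex, symmetric about the real axis and has $C^\infty$ boundary. It need not be an LMI region. Its outward normal at $\tau$ is $\nu(\tau)$.

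**Fact 1** (double-layer potential [14, Ch. 6]). On the boundary of a smooth region,
$$
\mu_\sigma(d\tau):=\frac{\langle\tau-\sigma,\nu(\tau)\rangle}{\pi|\tau-\sigma|^2}\,|d\tau|,\qquad\sigma\in\partial\mathcal S, \tag{1}
$$
is a probability measure whose density is $C^\infty$ in $(\sigma,\tau)$. For continuous $g$, the function $Dg(z):=\frac1\pi\oint g(\tau)\,d_\tau\arg(\tau-z)$ extends continuously to $\partial\mathcal S$ from either side. Its limit at $\sigma$ is $\int g\,d\mu_\sigma+g(\sigma)$ from inside and $\int g\,d\mu_\sigma-g(\sigma)$ from outside.

For a smooth region, $\chi$ is a $C^\infty$ diffeomorphism of $\partial\mathcal S$ onto the unit circle. Let $\mathcal W$ be the algebra of absolutely convergent series $\sum_{k\in\mathbb Z}c_k\chi^k$ on $\partial\mathcal S$. Let $\mathcal W_+$ and $\mathcal W_-$ be the subalgebras with $k\ge0$ and $k\le0$. Elements of $\mathcal W_+$ extend holomorphically to the interior of $\Omega$. We use the same symbols for matrix functions.

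**Fact 2** (canonical factorization [12], [7]). If $H\in\mathcal W$ and $\operatorname{He}H\succ0$ on $\partial\mathcal S$, there is a unique $V$ with $V^{\pm1}\in\mathcal W_+$, $(HV)^{\pm1}\in\mathcal W_-$ and $V(\infty)=I$. It depends continuously on $H$ in the norm of $\mathcal W$.

**Fact 3** (Toeplitz corona theorem [1, Ch. 8]). Let $a,c$ be matrix functions on a subset of the unit disk. There is a holomorphic $\Psi$ on the disk, with $\|\Psi\|\le1$ and $a\Psi=c$ on that subset, if and only if the kernel $\big(a(z)a(z')^*-c(z)c(z')^*\big)/(1-z\bar z')$ is positive semidefinite there.

**Fact 4** [8]. If a rational matrix function $f$ has no poles on the numerical range of a matrix $W$, then $\|f(W)\|$ is at most $1+\sqrt2$ times the maximum of $\|f\|$ on that range.

## III. Data-driven pole placement

### A. Problem formulation

The plant is $x^\circ=A_\star x+B_\star u+d$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Here $x^\circ$ stands for $\dot x$ or $x^+$. Samples of $(x,u,x^\circ)$, not necessarily consecutive, form the columns of $X_0,U_0,X_1$, and
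$$
X_1=A_\star X_0+B_\star U_0+D_0,\qquad D_0D_0^\top\preceq\Delta\Delta^\top,
$$
with $\Delta$ known. The following assumption holds throughout.

**Assumption 1.** $\mathbf A:=\begin{bmatrix}X_0\\U_0\end{bmatrix}\begin{bmatrix}X_0\\U_0\end{bmatrix}^\top\succ0$.

Define
$$
[A_{\rm c}\ B_{\rm c}]:=X_1\begin{bmatrix}X_0\\U_0\end{bmatrix}^\top\mathbf A^{-1},\qquad
\mathbf Q:=\Delta\Delta^\top-X_1X_1^\top+[A_{\rm c}\ B_{\rm c}]\mathbf A[A_{\rm c}\ B_{\rm c}]^\top .
$$
By [4, §III], $\mathbf Q\succeq0$. With $E:=\mathbf Q^{1/2}$ and $G:=\mathbf A^{-1/2}$, let
$$
\mathcal C_\varepsilon:=\big\{[A_{\rm c}\ B_{\rm c}]+\varepsilon E\Upsilon G:\ \Upsilon\in\mathbb C^{n\times(n+m)},\ \|\Upsilon\|\le1\big\}. \tag{2}
$$
The set $\mathcal C$ of models consistent with the data consists of the real members of $\mathcal C_1$ [4, Eq. (17)].

A *controller* is a real system $\xi^\circ=A_{\rm k}\xi+B_{\rm k}x$, $u=C_{\rm k}\xi+D_{\rm k}x$, of any finite order. Order zero means a static gain. It is *valid at level* $\varepsilon$ if
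$$
\begin{bmatrix}A+BD_{\rm k}&BC_{\rm k}\\B_{\rm k}&A_{\rm k}\end{bmatrix}\ \text{ is $\mathcal S$-stable for all }[A\ B]\in\mathcal C_\varepsilon. \tag{3}
$$
Let $\varepsilon_{\rm dyn}$ and $\varepsilon_{\rm st}$ be the suprema of the levels attained by controllers and by static gains, with $\sup\emptyset:=0$. Then $\varepsilon_{\rm st}\le\varepsilon_{\rm dyn}$, and $\varepsilon_{\rm st}>1$ guarantees a gain that places the eigenvalues for all of $\mathcal C$.

**Definition 2.** $\Gamma(\mathcal S)$ is the least constant such that $\varepsilon_{\rm dyn}\le\Gamma(\mathcal S)\,\varepsilon_{\rm st}$ for all $n$, $m$ and all data. It is $\infty$ if no such constant exists.

**Remark 1.** Complex $\Upsilon$ is the setting of $\mathcal H_\infty$ theory. It is also what the LMI of [4, Thm. 1] certifies, since the bound on cross terms behind that LMI holds for complex $\Upsilon$. We claim no converse for the real set $\mathcal C$ alone.

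### B. Equivalent form of the problem

This subsection applies to LMI regions and to smooth regions. Let $A_{\rm cl}$ be the matrix in (3) for $(A_{\rm c},B_{\rm c})$. The *response* of a controller is
$$
\Phi(z):=G\begin{bmatrix}I&0\\D_{\rm k}&C_{\rm k}\end{bmatrix}(zI-A_{\rm cl})^{-1}\begin{bmatrix}E\\0\end{bmatrix}.
$$
We call $\Phi$ *admissible* if it is real, rational and strictly proper, has its poles in $\mathcal S$, and satisfies
$$
L(z)G^{-1}\Phi(z)=E,\qquad L(z):=[zI-A_{\rm c}\ \ -B_{\rm c}]. \tag{4}
$$
When $\mathbf Q\succ0$ we write (4) as $R\Phi=I$, where $R(z):=E^{-1}L(z)G^{-1}=zR_1-R_0$. The next lemma is a version of the parametrization in [20] that keeps track of the order.

**Lemma 1.**

(i) A controller is valid at level $\varepsilon$ if and only if $A_{\rm cl}$ is $\mathcal S$-stable and $\varepsilon\|\Phi\|_\Omega<1$. Its response is then admissible.

(ii) Let $\mathbf Q\succ0$. An admissible $\Phi$ has degree $k\ge n$, and is the response of a controller of order $k-n$ with $\mathcal S$-stable $A_{\rm cl}$.

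*Proof.* (i) The characteristic polynomial in (3) is $\det(zI-A_{\rm cl})\det(I-\varepsilon\Upsilon\Phi(z))$. The second factor vanishes for some complex contraction $\Upsilon$ exactly when $\varepsilon\|\Phi(z)\|\ge1$. Equation (4) is the plant equation.

(ii) Take a real minimal realization $G^{-1}\Phi=\begin{bmatrix}V_x\\V_u\end{bmatrix}(zI-A')^{-1}B'$. By (4) and controllability,
$$
V_xB'=E,\qquad V_xA'=A_{\rm c}V_x+B_{\rm c}V_u.
$$
Hence $B'$ has rank $n$. Let the rows of $V_\xi$ be a basis of its left kernel. Then $\begin{bmatrix}V_x\\V_\xi\end{bmatrix}$ is invertible. In the coordinates $(x,\xi)$ that it defines, $A'$ has the form $A_{\rm cl}$, $B'$ becomes $\begin{bmatrix}E\\0\end{bmatrix}$, and $V_u$ becomes $[D_{\rm k}\ C_{\rm k}]$. ∎

So $1/\varepsilon_{\rm dyn}$ is the infimum of a norm over an affine space, and static gains add the constraint $\deg\Phi=n$.

## IV. Near-optimality of static gains

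We first treat smooth regions, with constants that survive when corners are approached. The first lemma is the only place where the geometry of a smooth region matters.

**Lemma 2.** Let $\mathcal S$ be a smooth region. There are $\kappa<1$ and a linear map $\mathcal K:\mathcal W_-\to\mathcal W_+$, acting entrywise and preserving real functions, such that:

(a) $g+\mathcal Kg$ extends holomorphically to $\mathcal S$, continuously up to $\partial\mathcal S$;

(b) $\|\mathcal Kg\|_{\partial\mathcal S}\le\kappa\|g\|_{\partial\mathcal S}$ for matrix functions of every size;

(c) $\mathcal K$ is compact from the supremum norm to the norm of $\mathcal W$.

The constant $\kappa$ can be chosen to depend only on an upper bound for $\mathsf d/r$. If $\mathcal S$ lies in a disk with real center, and $\partial\mathcal S$ contains a symmetric arc that is a fraction $\varphi>0$ of its circle, one can take $\kappa=1-\varphi$.

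*Proof.* Let $g=\bar h$ with scalar $h\in\mathcal W_+$. Put $\mathcal K_0g(\sigma):=\int g\,d\mu_\sigma$ and $Cg(z):=\frac1{2\pi j}\oint\frac{g(\tau)}{\tau-z}d\tau$. Then $Dg=Cg+\overline{Ch}$. Moreover, $Ch=h(\infty)$ inside the curve and $Ch=h(\infty)-h$ outside.

Hence $Dg$ is holomorphic inside and $Dg+\bar h$ is holomorphic outside. By Fact 1, their boundary values are $g+\mathcal K_0g$ and $\mathcal K_0g$. Since the kernel is smooth, $\mathcal K_0$ maps into $\mathcal W_+$ and satisfies (a) and (c).

These properties persist if we subtract from $\mathcal K_0g$ a constant $\int g\,d\mu$, with $\mu$ a fixed symmetric measure. It suffices to check (b) for scalars, by testing with unit vectors.

Let the disk have radius $\rho$ and let $\tau$ be on the shared arc. Every $\sigma$ in the closed disk satisfies $\langle\tau-\sigma,\nu(\tau)\rangle\ge|\tau-\sigma|^2/(2\rho)$. So every $\mu_\sigma$ dominates the measure $\mu:=|d\tau|/(2\pi\rho)$ on the arc, whose mass is $\varphi$. Subtracting it gives $\kappa=1-\varphi$. The case without a shared arc is in the Appendix. ∎

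From now on $p:=n+m$. We split vectors of $\mathbb C^{2p}$ as $(a,c)$, with
$$
a=(w,w')\in\mathbb C^n\times\mathbb C^m,\qquad c=(q,y)\in\mathbb C^m\times\mathbb C^n.
$$
Let $\mathcal H$ be the set of Hermitian $2p\times2p$ functions $H\in\mathcal W$ whose diagonal $p\times p$ blocks satisfy $H_{11}\succ0$ and $H_{22}\prec0$ on $\partial\mathcal S$. This set is convex. The next lemma selects a holomorphic graph on which $H$ vanishes.

**Lemma 3.** There is a continuous map $\mathcal H\ni H\mapsto X\in\mathcal W_+$, sending real functions to real functions, such that:

(a) $\begin{bmatrix}I\\X\end{bmatrix}^*H\begin{bmatrix}I\\X\end{bmatrix}=0$ on $\partial\mathcal S$;

(b) $H_{21}+H_{22}X$ is invertible on $\partial\mathcal S$, with winding number zero;

(c) the block of $X$ that maps $w$ to $q$ vanishes at $\infty$.

*Proof.* With $J:=\operatorname{diag}(I_p,-I_p)$, the sign conditions say that $\operatorname{He}(JH)\succ0$. Apply Fact 2 to $JH$. The function $V^*HV$ is Hermitian and belongs to $\mathcal W_-$, so it is a constant $H_0$. The zeroth coefficient is multiplicative on $\mathcal W_-$, so $JH_0$ is the mean of $V^*JHV$ over the circle. Therefore $\operatorname{He}(JH_0)\succ0$.

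A constant Hermitian form $\begin{bmatrix}h_{11}&h_{12}\\h_{21}&-h_{22}\end{bmatrix}$, with $h_{11},h_{22}\succ0$ of equal size, vanishes on the graph of
$$
h_{22}^{-1}h_{21}+h_{22}^{-1/2}\big(h_{11}+h_{12}h_{22}^{-1}h_{21}\big)^{1/2}. \tag{5}
$$
Apply (5) first to the restriction of $H_0$ to the subspace $\{w'=0,\ q=0\}$. Apply it next on the $H_0$-orthogonal complement of that subspace, with coordinates $(w',q)$. The form there is a Schur complement. It has the required signs because Schur complements preserve positivity of the Hermitian part.

The two graphs give a $2p\times p$ matrix $\Xi_0$ of full rank, continuous in $H_0$, with $\Xi_0^*H_0\Xi_0=0$. For each $w$, its range contains a vector $(w,0,0,y)$.

Write $V\Xi_0=\begin{bmatrix}\Xi_1\\\Xi_2\end{bmatrix}$. The form $H$ vanishes on the range of this injective matrix and $H_{22}\prec0$, so $\Xi_1$ is invertible on $\partial\mathcal S$. Its winding number is constant on the convex set $\mathcal H$ and is zero at $H=J$. Hence $\Xi_1^{-1}\in\mathcal W_+$, and $X:=\Xi_2\Xi_1^{-1}$ satisfies (a) and (c).

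If $(H_{21}+H_{22}X)a=0$ at some point, then (a) gives $H\begin{bmatrix}I\\X\end{bmatrix}a=0$, so $a=0$. The same homotopy to $J$ proves (b). Every step commutes with conjugation. ∎

We can now reduce the degree of an arbitrary response to $n$.

**Proposition 1.** Let $\mathcal S$ be a smooth region, let $\kappa$ be as in Lemma 2, and let $\mathbf Q\succ0$. If $\Phi$ is admissible and $\|\Phi\|_\Omega<\gamma$, there is an admissible $\Psi$ of degree $n$ with
$$
\|\Psi\|_\Omega\le\frac{1+\kappa}{1-\kappa}\,\gamma .
$$

*Proof.* Scaling $G$ scales all responses, so we may take $\gamma=1/(1+\kappa)$.

*Step 1: the solutions of $Rv=w$.* By (4), $L$ has full row rank outside $\mathcal S$. So there is a real $K_0$ for which $A_0:=A_{\rm c}+B_{\rm c}K_0$ is $\mathcal S$-stable. Put
$$
N(z):=G\begin{bmatrix}(zI-A_0)^{-1}B_{\rm c}\\I+K_0(zI-A_0)^{-1}B_{\rm c}\end{bmatrix},\qquad C_0:=[-K_0\ \ I]\,G^{-1}.
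$$
Then $R\Phi=I$, $RN=0$ and $C_0N=I$. Also, $\det\begin{bmatrix}R\\C_0\end{bmatrix}$ is a nonzero multiple of $\det(zI-A_0)$. Hence $[\Phi\ N]$ is invertible on $\partial\mathcal S$ and
$$
\operatorname{wind}[\Phi\ N]=-n. \tag{6}
$$
To each $(a,c)$ we associate $v:=\Phi w+Nq$ and $b:=(v,y)\in\mathbb C^{p+n}$. Note that $Rv=w$.

*Step 2: a lossless design for every artificial loop.* Let $\mathcal B$ be the closed convex set of real $p\times(p+n)$ functions $\Theta\in\mathcal W_+$ with $\|\Theta\|_\Omega\le\kappa$. For $\Theta\in\mathcal B$, let $H$ be the matrix of the form
$$
(a,c)\mapsto|a-\Theta b|^2-|b|^2. \tag{7}
$$
If $c=0$ and $a\neq0$, then $(1+\kappa)|b|<|a|$ and (7) is positive. If $a=0$ and $c\ne0$, then $b\ne0$ and (7) is negative. Thus $H\in\mathcal H$.

Take $X$ from Lemma 3. On its graph $b=Ma$, where
$$
M:=\operatorname{diag}(\Phi,0_{n\times m})+\operatorname{diag}(N,I_n)X\in\mathcal W_+ .
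$$
By Lemma 3(a), $|Ma|=|(I-\Theta M)a|$ on $\partial\mathcal S$. This has two consequences. First,
$$
\|M\|_\Omega\le1/(1-\kappa). \tag{8}
$$
Second, $I-\Theta M$ is invertible on $\partial\mathcal S$, because $(I-\Theta M)a=0$ forces $Ma=0$ and then $a=0$. Its winding number is zero, as one sees by shrinking $\Theta$ to $0$ within $\mathcal B$. Therefore
$$
\Sigma:=M(I-\Theta M)^{-1}\in\mathcal W_+,\qquad\Sigma^*\Sigma=I\ \text{ on }\partial\mathcal S,
$$
and $\Sigma$ depends continuously on $\Theta$.

*Step 3: choice of the loop.* By Lemma 2(b),(c), the map $\Theta\mapsto\mathcal K(\Sigma^*)$ is continuous from $\mathcal B$ into a compact subset of $\mathcal B$. Schauder's theorem gives a fixed point, which we use from now on. By Lemma 2(a),
$$
F:=\Sigma^*+\Theta\quad\text{extends holomorphically to }\mathcal S. \tag{9}
$$
Let $\Psi$ be the block of $M$ that maps $w$ to $v$. It is real and satisfies $R\Psi=I$. It vanishes at $\infty$ by Lemma 3(c), and it obeys the bound (8). It remains to show that $\Psi$ is rational of degree at most $n$.

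*Step 4: continuation across the boundary.* For $z$ in the closure of $\mathcal S$, define the $2p\times2p$ matrix
$$
\Lambda(z):\ (v,w',y)\mapsto\big(a,\ a-F(z)b\big),\qquad a=(R(z)v,w'),\quad b=(v,y).
$$
Since $R$ is a polynomial, (9) shows that $\Lambda$ is holomorphic in $\mathcal S$ and continuous up to the boundary.

On $\partial\mathcal S$ we may use the coordinates $(a,c)$. Polarizing (7) and using $M^*=(I-\Theta M)^*\Sigma^*$ gives
$$
\begin{bmatrix}I\\X\end{bmatrix}^*H\begin{bmatrix}a\\c\end{bmatrix}
=(I-\Theta M)^*(a-\Theta b)-M^*b=(I-\Theta M)^*(a-Fb). \tag{10}
$$
In these coordinates $\Lambda$ is therefore block triangular, with diagonal blocks $I$ and $(I-\Theta M)^{-*}(H_{21}+H_{22}X)^*$. Both are invertible with winding number zero. The change of coordinates $(a,c)\mapsto(v,w',y)$ has determinant $\pm\det[\Phi\ N]$. By (6), $\operatorname{wind}\Lambda=n$, so $\det\Lambda$ has exactly $n$ zeros in $\mathcal S$.

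By (10) and Lemma 3(a), $a-Fb=0$ on the graph of $X$. Hence, on $\partial\mathcal S$, $\Psi w$ is the $v$-component of $\Lambda^{-1}\big((w,0),0\big)$. This formula continues $\Psi$ meromorphically into $\mathcal S$. By Morera's theorem, $\Psi$ is meromorphic on the whole sphere, so it is rational with poles in $\mathcal S$.

By the local Smith form, the pole multiplicities of $\Lambda^{-1}$ in $\mathcal S$ add up to the number of zeros of $\det\Lambda$. Passing to a submatrix cannot increase them. Thus $\deg\Psi\le n$, with equality by Lemma 1(ii). ∎

Exhausting an LMI region by smooth regions yields the main result.

**Theorem 1.** Let $\mathcal S$ be an LMI region.

(i) If $\mathcal S$ is bounded, $\Gamma(\mathcal S)$ is bounded by a constant that depends only on $\mathsf d/r$.

(ii) If $\mathcal S$ lies in a disk with real center, and $\partial\mathcal S$ contains a symmetric arc that is a fraction $\varphi>0$ of its circle, then $\Gamma(\mathcal S)\le(2-\varphi)/\varphi$.

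(iii) If $\mathcal S$ is unbounded and $\theta:=\theta(\mathcal S)>0$, then $\Gamma(\mathcal S)\le(\pi-\theta)/\theta$.

*Proof.* Take a controller valid at a level $\varepsilon>0$. By Lemma 1(i) it stays valid when $\mathbf Q$ is replaced by $\mathbf Q+\eta I$ with $\eta>0$ small. This enlarges $\mathcal C_\varepsilon$, so we may assume $\mathbf Q\succ0$.

The eigenvalues of $A_{\rm cl}$ and the points where $\varepsilon\|\Phi(z)\|\ge1$ form a compact set $\mathcal Z\subset\mathcal S$. The controller is valid for every smooth region $\mathcal S'$ with $\mathcal Z\subset\mathcal S'\subset\mathcal S$. Proposition 1 and Lemma 1, applied to $\mathcal S'$, give
$$
\varepsilon_{\rm st}\ge\frac{1-\kappa}{1+\kappa}\,\varepsilon,
$$
where $\kappa$ is the constant of $\mathcal S'$. It remains to choose $\mathcal S'$.

For (i), take a symmetric convex polygon in $\mathcal S$ whose interior contains $\mathcal Z$ and a closed disk of radius $r/2$, and round its corners.

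For (ii), take the convex hull of the shared arc and of such a polygon, and round its corners. The shared fraction can be kept arbitrarily close to $\varphi$, so $\kappa$ can be taken arbitrarily close to $1-\varphi$.

For (iii), after a translation and possibly a reflection, $\mathcal S\cap\mathbb R=(-\infty,0)$. Then $\mathcal S$ lies in the left halfplane and contains the cone of semiaperture $\theta$ with vertex $0$. For large $\rho$, the set $\mathcal S\cap\{|z+\rho|<\rho\}$ contains $\mathcal Z$. By the inscribed angle theorem, it shares with that circle an arc of angle $4\theta$. Apply (ii) with $\varphi=2\theta/\pi$. ∎

For a disk or a halfplane the bound equals $1$, and we recover the conclusion of [13].

## V. Limits of static gains

The hypotheses of Theorem 1 cannot be weakened, and its dependence on $\theta$ has the right order. Scalar plants already show this.

**Theorem 2.** Let $\mathcal S$ be an LMI region. If it is bounded, $\Gamma(\mathcal S)\ge\operatorname{cap}(\mathcal S)/r$. If it is unbounded, $\Gamma(\mathcal S)\ge1/\sin\theta(\mathcal S)$, which is $\infty$ when $\theta(\mathcal S)=0$.

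*Proof.* Any choice of $A_{\rm c},B_{\rm c},\mathbf A,\mathbf Q$ arises from the data $\begin{bmatrix}X_0\\U_0\end{bmatrix}=\mathbf A^{1/2}$, $X_1=[A_{\rm c}\ B_{\rm c}]\mathbf A^{1/2}$, $\Delta=\mathbf Q^{1/2}$. Take $n=m=1$ and $B_{\rm c}=\mathbf Q=1$. Writing $G^{-1}\Phi=\begin{bmatrix}f\\g\end{bmatrix}$, equation (4) reads $(z-A_{\rm c})f-g=1$.

For a bounded region, Mergelyan's theorem approximates $\chi$ uniformly on $\Omega$ by real strictly proper rational functions with poles in $\mathcal S$. We use this in two examples.

*First example:* $A_{\rm c}=0$ and $G=\operatorname{diag}(1,\eta)$. A static gain gives $f=1/(z-s)$ with $s\in\mathcal S$, so $\varepsilon_{\rm st}\le r$. With memory, $f$ can approximate $\chi/\operatorname{cap}(\mathcal S)$. Letting $\eta\to0$ proves the bounded case.

The same example gives $\Gamma=\infty$ for horizontal and vertical strips. They have finite inradius and contain bounded subregions of arbitrarily large capacity.

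*Second example.* For any other unbounded region we may assume $\mathcal S\cap\mathbb R=(-\infty,0)$. Let $t>\sin\theta(\mathcal S)$. As $s\to-\infty$ we have $\operatorname{dist}(s,\partial\mathcal S)/|s|\to\sin\theta(\mathcal S)$. So there is $\lambda>0$ with
$$
\operatorname{dist}(s,\partial\mathcal S)\le t(\lambda-s)\qquad\text{for all }s<0.
$$
Take $A_{\rm c}=\lambda$ and $G=\operatorname{diag}(\eta,1)$. A static gain gives $g=(s-\lambda)/(z-s)$, hence $\varepsilon_{\rm st}\le t$.

With memory, the only constraints are $g(\lambda)=-1$ and $g(\infty)=0$. So $g$ can approximate $-\chi_\rho/\chi_\rho(\lambda)$, where $\chi_\rho$ is the map associated with $\mathcal S\cap\{|z|<\rho\}$. As $\rho\to\infty$, the capacity of this set diverges while its distance from $\lambda$ stays bounded. Koebe's distortion theorem then gives $|\chi_\rho(\lambda)|\to1$. Thus $\liminf_{\eta\to0}\varepsilon_{\rm dyn}\ge1$, and $\Gamma(\mathcal S)\ge1/t$. ∎

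**Corollary 1.** For an LMI region, $\Gamma(\mathcal S)<\infty$ if and only if $\mathcal S$ is bounded or contains a cone. Moreover, $\Gamma(\mathcal S)=1$ if and only if $\mathcal S$ is a disk or a halfplane.

*Proof.* Combine Theorems 1 and 2. For a bounded region other than a disk, the area theorem gives $\pi\operatorname{cap}(\mathcal S)^2\ge\operatorname{area}(\mathcal S)>\pi r^2$. An unbounded region with $\theta(\mathcal S)=\pi/2$ is a halfplane. ∎

## VI. Conditions on the data

By Theorem 1, any test for $\varepsilon_{\rm dyn}$ becomes a test for static gains. We give an exact test, and then a finite one for cones.

### A. Exact condition for dynamic controllers

Let $\mathcal S$ be a bounded LMI region or the cone $\mathcal S_\theta$. In the first case put $e:=\chi$. In the second put $e:=1$, and let $\chi$ be any conformal map of the interior of $\Omega$ onto the unit disk. The next statement is an application of Fact 3.

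**Proposition 2.** Let $\mathbf Q\succ0$ and $\varepsilon>0$. Then $\varepsilon\le\varepsilon_{\rm dyn}$ if and only if, for all finitely many points $z_i\in\mathbb C$ outside the closure of $\mathcal S$,
$$
\left[\frac{e(z_i)\overline{e(z_k)}\,L(z_i)\mathbf AL(z_k)^*-\varepsilon^2\mathbf Q}{1-\chi(z_i)\overline{\chi(z_k)}}\right]_{i,k}\succeq0. \tag{11}
$$

*Proof.* If a controller is valid at level $\varepsilon$, then $\varepsilon\Phi/e$ is holomorphic and contractive, by Schwarz's lemma in the bounded case. Fact 3 and (4) give (11). The case $\varepsilon=\varepsilon_{\rm dyn}$ follows by continuity.

Conversely, Fact 3 gives a holomorphic $\Phi$ on the interior of $\Omega$ with $R\Phi=I$ and $\|\Phi(z)\|\le|e(z)|/\varepsilon$. Averaging with its mirror image makes it real. For bounded $\mathcal S$, fix a real $z_0\in\mathcal S$ and set $\Phi_\eta(z):=\Phi(z+\eta(z-z_0))$. For the cone, set $z_0:=-1$, choose a real $V_0$ with $R_1V_0=I$, and set
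$$
\Phi_\eta(z):=h(z)\Phi(z+\eta)+\frac{1-h(z)}{z+1}V_0,\qquad h(z):=\frac1{1+\sqrt{\eta z}} .
$$
On $\Omega$ we have $|h|\le1$ and $(1-h)/(z+1)=O(\sqrt\eta)$.

In both cases $\Phi_\eta$ and $R\Phi_\eta$ are continuous on $\Omega$, and $\Phi_\eta(\infty)=0$. As $\eta\to0$, $R\Phi_\eta\to I$ uniformly and $\limsup\|\Phi_\eta\|_\Omega\le1/\varepsilon$.

Write $G^{-1}\Phi_\eta=\begin{bmatrix}f\\g\end{bmatrix}$. The function $(z-z_0)f=(A_{\rm c}-z_0I)f+B_{\rm c}g+ER\Phi_\eta$ is continuous on $\Omega$. By Mergelyan's theorem, approximate it and $g$ by real polynomials in $1/(z-z_0)$, keeping $g(\infty)=0$. This gives a strictly proper rational $\tilde\Phi$ with $R\tilde\Phi$ uniformly close to $I$. Then $\tilde\Phi(R\tilde\Phi)^{-1}$ is admissible, with norm at most $1/\varepsilon+o(1)$. Lemma 1 concludes the proof. ∎

### B. A single LMI for damping cones

The square root maps the exterior of $\mathcal S_\theta$ onto a convex sector, which leads to a finite condition. Let $\omega:=\exp(j\theta/2)$ and
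$$
\mathsf L:=\begin{bmatrix}-A_{\rm c}&-B_{\rm c}\\0&0\\I_n&0\end{bmatr},\qquad
J_0:=\begin{bmatrix}I_{2n}\\0\end{bmatrix},\qquad
J_1:=\begin{bmatrix}0\\I_{2n}\end{bmatrix},
$$
each with $3n$ rows. Consider the program
$$
\begin{aligned}
\text{find}\quad&P=P^*\succeq0,\quad P\in\mathbb C^{2n\times2n}\\
\text{s.t.}\quad&\mathsf L\mathbf A\mathsf L^\top-\operatorname{diag}(\varepsilon^2\mathbf Q,0,0)-\operatorname{He}\big(J_1\operatorname{Re}(\omega P)J_0^\top\big)\succ0,
\end{aligned} \tag{12}
$$
where the real part is taken entrywise.

**Theorem 3.** Let $\mathcal S=\mathcal S_\theta$, $\mathbf Q\succ0$ and $\varepsilon>0$. If (12) is feasible, then $\varepsilon_{\rm dyn}\ge\varepsilon$. If it is infeasible, then $\varepsilon_{\rm dyn}\le(1+\sqrt2)\varepsilon$.

*Proof.* Let (12) be feasible. For $z$ outside the closed cone, put $\zeta:=\sqrt z$, so that $\operatorname{Re}(\omega^{\pm1}\zeta)>0$. Let $Z(\zeta):=[I\ \ \zeta I\ \ \zeta^2I]$. Then $Z\mathsf L=L(z)$ and $ZJ_1=\zeta ZJ_0$.

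Multiply (12) by $Z(\zeta)$ on the left and by $Z(\zeta')^*$ on the right. It follows that $L(z)\mathbf AL(z')^*-\varepsilon^2\mathbf Q$ is a sum of three positive semidefinite kernels, multiplied respectively by
$$
1,\qquad\omega\zeta+\overline{\omega\zeta'},\qquad\bar\omega\zeta+\omega\overline{\zeta'} .
$$
By Pick's theorem for functions with positive real part, each of these factors divided by $1-\chi(z)\overline{\chi(z')}$ is a positive semidefinite kernel. The Schur product theorem gives (11).

Now let (12) be infeasible. Separation of convex sets gives a nonzero real matrix $f$, with block rows $f_0,f_1,f_2$, such that
$$
\|G^{-1}\mathsf L^\top f\|_{\rm F}\le\varepsilon\|Ef_0\|_{\rm F},\qquad
\operatorname{He}\big(\omega^{\pm1}F_1F_0^\top\big)\succeq0,\qquad F_i:=J_i^\top f. \tag{13}
$$
If $f_0=0$, the first inequality gives $f_2=0$, and the second then gives $f_1=0$. Hence $f_0\ne0$.

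Append to $f$ the columns of $\eta Z(1)^\top$ and $\eta Z(2)^\top$. The matrix inequalities in (13) become strict, so $F_0$ has full row rank. The first inequality holds with $\varepsilon+o(1)$ as $\eta\to0$. With $F_0^+$ the pseudoinverse, set
$$
W:=F_0^+F_1+t(I-F_0^+F_0).
$$
Then $F_0W=F_1$, whence $f_2=f_0W^2$. For large $t$, a Schur complement shows that $\operatorname{He}(\omega^{\pm1}W)\succ0$. So the numerical range of $W$ lies in $|\arg\zeta|<(\pi-\theta)/2$.

For admissible $\Phi$, transposing (4) gives $E=\Phi(\zeta^2)^\top G^{-1}L(\zeta^2)^\top$. Substitute for $\zeta$ the operator of right multiplication by $W$, and apply both sides to $f_0$. Fact 4 yields
$$
\|Ef_0\|_{\rm F}\le(1+\sqrt2)\,\|\Phi\|_\Omega\,\|G^{-1}\mathsf L^\top f\|_{\rm F}.
$$
Letting $\eta\to0$ gives $1/\|\Phi\|_\Omega\le(1+\sqrt2)\varepsilon$. ∎

Together with Theorem 1, these results answer the design question of [4] as follows.

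**Corollary 2.** Let $\mathbf Q\succ0$, let $\mathcal S$ be a bounded LMI region or $\mathcal S_\theta$, and let $\bar\Gamma$ be a bound from Theorem 1.

(i) If (11) holds for some $\varepsilon>\bar\Gamma$, there is a real $K$ such that $A+BK$ is $\mathcal S$-stable for all $[A\ B]\in\mathcal C_1$, and hence for all models consistent with the data. If (11) fails for $\varepsilon=1$, no controller of any order is valid for $\mathcal C_1$.

(ii) For $\mathcal S_\theta$, the supremum $\varepsilon_{\rm lmi}$ of the levels at which (12) is feasible satisfies
$$
\frac{\theta}{\pi-\theta}\,\varepsilon_{\rm lmi}\le\varepsilon_{\rm st}\le\varepsilon_{\rm dyn}\le(1+\sqrt2)\,\varepsilon_{\rm lmi}.
$$

## VII. Comparison of common regions

The table applies Theorems 1 and 2 to the regions considered in [4].

| Region | Lower bound on $\Gamma$ | Upper bound on $\Gamma$ |
|---|---|---|
| Disk or halfplane | $1$ | $1$ |
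| $\mathcal S_\theta$, or $\mathcal S_\theta\cap\{\operatorname{Re}z<-\ell\}$ | $1/\sin\theta$ | $(\pi-\theta)/\theta$ |
| Hyperbola with asymptotes at angles $\pm\theta$ | $1/\sin\theta$ | $(\pi-\theta)/\theta$ |
| $\mathcal S(\ell,\rho,\theta)$ with $\ell\le\rho\cos\theta$ | $\operatorname{cap}(\mathcal S)/r$ | $(2\pi-\theta)/\theta$ |
| Ellipse with semiaxes $\mu_1\ge\mu_2$ | $(\mu_1+\mu_2)/(2\mu_2)$ | finite |
| Strip or parabola | $\infty$ | $\infty$ |

For cones the two bounds differ by less than a factor $\pi$, and both tend to $1$ as $\theta\to\pi/2$. For the damping ratio $1/\sqrt2$ they give $\sqrt2\le\Gamma\le3$. For the specification $\mathcal S(0.3,2,\pi/5.7)$ of [4, §VII], $\Gamma\le10.4$, whatever the numbers of states and inputs.

## Appendix

We complete the proof of Lemma 2 for a general smooth region, without trying to optimize the constant. Let $\delta:=(r/\mathsf d)^2\exp(-24\mathsf d/r)$. We claim that
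$$
h\in\mathcal W_+,\quad|h|\le1,\quad\operatorname{Re}h(\infty)\le\tfrac12
\quad\Longrightarrow\quad\operatorname{Re}\int h\,d\mu_\sigma\le1-\delta\ \text{ for all }\sigma. \tag{14}
$$

The Green function $\mathsf g:=-\log|\chi|$ is positive and harmonic in the halfplane beyond the tangent at any $\tau\in\partial\mathcal S$. By the Poisson representation, $\mathsf g(\tau+s\nu(\tau))/s$ is nonincreasing in $s$. Also $\mathsf g(z)\ge\log(|z-\tau|/\mathsf d)$. Taking $s=\exp(1)\mathsf d$ shows that the harmonic measure at $\infty$ has density at least $1/(2\pi\exp(1)\mathsf d)$.

Since $\log|1-h|$ is subharmonic, $|1-h|\le2$ and $|1-h(\infty)|\ge\frac12$, we obtain
$$
\oint\log\frac2{|1-h|}\,|d\tau|\le2\pi\exp(1)\,\mathsf d\log4\le24\,\mathsf d .
$$

Let $z_0$ be the center of an inscribed disk of radius $r$. The arc on which $\langle\sigma-z_0,\nu(\tau)\rangle\le0$ spans a full width of $\mathcal S$, so its length is at least $2r$. On this arc $\langle\tau-\sigma,\nu(\tau)\rangle\ge r$, so the density (1) is at least $r/(\pi\mathsf d^2)$. By Jensen's inequality, the average of $|1-h|^2$ over the arc is at least $4\exp(-24\mathsf d/r)$. Now (14) follows from $\operatorname{Re}(1-h)\ge|1-h|^2/2$.

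For $g=\bar h$ define $\mathcal Kg:=\mathcal K_0g-\frac{2\delta}3\overline{h(\infty)}$. Let $|h|\le1$ and fix $\sigma$. Multiply $h$ by a unimodular constant so that $\mathcal Kg(\sigma)\ge0$.

If $\operatorname{Re}h(\infty)\ge\frac12$, then $\mathcal Kg(\sigma)\le1-\delta/3$. Otherwise (14) gives $\mathcal Kg(\sigma)\le1-\delta+2\delta/3$. Hence Lemma 2(b) holds with $\kappa=1-\delta/3$. ∎
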